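# On the Limits of Decoder-Only Memory in Universal Compression of Distributed Identical Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two mirrors of a server emit independent sequences from one unknown source. A sequence of length $n$ from one mirror must be compressed with error probability at most $p_e$, while only the decoder remembers a sequence of length $m$ from the other. We study this problem for all stationary Markov sources with positive transition probabilities, fixed order $r\ge1$ and fixed alphabet size $k$, using codes that are self-delimiting given the memory. We determine the average minimax redundancy to within $O(\log\log n)$ for every $m$ and every $0<p_e\le 1/n$. When, in addition, $m\ge n$ and $1/p_e$ is polynomial in $n$, a bound stated by Beirami and Fekri predicts redundancy $O(\log\log n)$. The true leading term is $(1-2k^{-r})\frac d2\log n$, where $d$ is the number of parameters. The memory therefore removes only a fraction $2k^{-r}$ of the cost of universality, however long it is. We also find, up to constant factors, what restores the predicted gain in this regime. Either the hitting times of the source must be bounded by about $m/\log(1/p_e)$, or the decoder must remember about $1/p_e$ independent sequences.

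## I. Introduction

A receiver that has downloaded data from one mirror of a server has learned something about the data at every other mirror. The sequences have no symbol-by-symbol dependence of the kind treated by Slepian and Wolf [1], but they share an unknown parameter. Beirami and Fekri [2] asked how much an encoder can gain from this when it cannot see the receiver's memory. Without memory, universal compression of $n$ symbols from a $d$-parameter source costs about $\frac d2\log n$ redundant bits. With $m$ symbols at the decoder and error probability $p_e$, Theorems 2 and 4 of [2] together state the upper bound

$$
\frac d2\log\Big(1+\frac nm\Big)+\frac d2\log\Big(1+\frac2d\ln\frac1{p_e}\Big)+O\Big(\frac1m+\frac1n\Big). \tag{1}
$$

The first term is attributed to coding with a shared memory, and the second to the lack of communication between the mirrors. The most favorable example in [2] is the family of first-order Markov sources on 256 letters. The bound was extended to correlated parameters in [3], and the later study [4] concentrates on zero error. These papers do not prove a matching converse for decoder-only memory with $p_e>0$. Braverman and Juba [5] prove converses for a related problem in which the encoder knows the source and the decoder knows it approximately.

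In this paper, we determine how much decoder-only memory can achieve for Markov sources of fixed order and alphabet, when $p_e\le1/n$. The answer differs from (1) in its leading term. The memorized sequence may have been one long run of zeros. Even if this is unlikely, the encoder must allow for it unless its own sequence rules it out at confidence level $p_e$. We show that the encoder can make this decision, optimally to within $O(\log\log n)$ bits, by counting how often its sequence crosses each cut of the state graph.

Slow mixing is a known obstacle when the training data are available to the predictor. Falahatgar et al. [6] showed that it raises the risk of next-symbol prediction. Han, Jana and Wu [7] found the order of that risk by attaching a nearly absorbing state to a smaller chain, and our lower bounds adapt their construction. Høst-Madsen [8] observed that a single training sequence may see only one state of a binary chain, which defeats a code learned from it. Bondaschi and Gastpar [9] study shared training batches for binary chains. The idea that one sample path can certify mixing appears in [10]. These works do not treat decoder-only memory or decoding errors. As we show, the distinction matters: on some families, shared memory removes the entire $\log n$ term while decoder-only memory removes almost none of it.

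Sec. II fixes notation, and Sec. III defines the coding problem. The results are stated in Sec. IV, discussed in Sec. V, and proved in Sec. VI. Sec. VII concludes.

## II. Background Review

Fix the alphabet $\mathcal A=\{0,\dots,k-1\}$ with $k\ge2$, and an order $r\ge1$. The set of states is $\mathcal S=\mathcal A^r$, of size $S=k^r$. The edge $(s,a)$ leads from $s$ to the state formed by the last $r$ symbols of $sa$. To avoid shifts by $r$, a *sequence of length $n$* means an initial state followed by $n$ symbols, that is, a walk with $n$ edges.

Let $\Theta$ be the set of transition laws $\theta=(\theta_{sa})$ with all entries positive. Its dimension is $d=S(k-1)$. We write $\pi$ for the stationary distribution, $\mu_\theta$ for the law of the stationary walk, and $H_n(\theta)$ for its entropy at length $n$. The base of $\log$ is 2.

Let $\tau_s$ be the largest expected number of steps needed to reach $s$ from another state, rounded up. Put

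$$
\tau(\theta)=\max_s\tau_s,\qquad \Theta_T=\{\theta\in\Theta:\tau(\theta)\le T\},
$$

so that $\Theta_\infty=\Theta$. A *cut* is a nonempty proper subset $U\subset\mathcal S$. An edge *crosses* it if exactly one of its endpoints is in $U$.

We call the state $o=0^r$ the *trap*. Besides its loop, it has $k-1$ outgoing edges (*exits*) and $k-1$ incoming edges (*entrances*). The other states, and the edges between them, are called *inner*. The inner graph is strongly connected, since one can append $r$ ones and then the symbols of any inner target. A positive transition law $\phi$ on the inner graph has

$$
d_0=d-2(k-1)=(1-2k^{-r})\,d
$$

free parameters. We denote the law of its stationary walk by $\nu_\phi$.

The letters $c,C$ denote positive constants that may change from line to line. All constants, including those in $O(\cdot)$, depend only on $k$ and $r$, and on the exponent $b$ when a restriction such as $p_e\ge n^{-b}$ is in force. Except in Proposition 3, $n$ exceeds a sufficiently large constant.

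## III. Problem Setup

The encoder observes a sequence $X$ of length $n$. The memory $Y$ consists of $J$ sequences of length $m\ge1$, one from each of $J$ other mirrors. Given $\theta$, all these sequences are independent with law $\mu_\theta$. The setting of [2] is $J=1$.

**Definition 1.** A *code with decoder-only memory* consists of a map $f$ from sequences to binary words and, for each memory $y$, a decoding map $g_y$ defined on a prefix-free set of words. Let $l(x)$ be the length of $f(x)$. Let $D(y)$ be the set of $x$ for which $g_y(f(x))$ is defined and equals $x$. The error probability is $\mathbf P_\theta\{X\notin D(Y)\}$.

The decoder may thus use its memory to find the end of a codeword. Codes whose entire codebook is prefix-free are a special case. For every $y$,

$$
\sum_{x\in D(y)}2^{-l(x)}\le1. \tag{2}
$$

We compare three strategies, named as in [2].

- **UComp** uses a zero-error prefix code and no memory.
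- **UCompM** uses a zero-error prefix code that depends on $Y$, which both ends know.
- **DUCompM** uses a code as in Definition 1, with error probability at most $p_e$ for every source in the family.

The average minimax redundancy of a strategy on $\Theta_T$ is

$$
\inf_{\text{codes}}\ \sup_{\theta\in\Theta_T}\ \big[\mathbf E_\theta\, l-H_n(\theta)\big].
$$

We denote it by $\bar R_{\rm UCompM}(T,J)$ or $\bar R_{\rm DUCompM}(T,J)$, suppressing $n$, $m$ and $p_e$. For UComp on $\Theta$ we write $\bar R_{\rm UComp}$.

Except in Proposition 3, we assume $0<p_e\le1/n$. As in [4], this keeps the saving from deliberately discarding sequences bounded. Define

$$
L=\ln\frac1{p_e},\qquad \omega=\ln\Big(1+\frac mn\Big),
$$

$$
K=\min\Big\{n,\Big(1+\frac nm\Big)L\Big\},\qquad G=\min\Big\{n,\,1+\frac L\omega\Big\},
$$

$$
R_{\rm reg}=\frac d2\log K,\qquad R_{\rm trap}=\frac{d_0}2\log n+(k-1)\log G .
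$$

Up to $O(1)$, the quantity $R_{\rm reg}$ is the smaller of (1) and $\frac d2\log n$.

## IV. Performance Evaluation: Results on the Average Minimax Redundancy

The baseline is classical and is quoted only for comparison.

**Theorem 1** ([11]). $\bar R_{\rm UComp}=\big(\frac d2+o(1)\big)\log n$.

Next, we give two benchmarks. From here on, $C_0$ is a sufficiently large constant.

**Proposition 2.**

(a) *Suppose that $T\le m/(C_0\ln\ln n)$, or that $m\ge n$ and $J\ge\log n$. Then*

$$
\bar R_{\rm UCompM}(T,J)\le\frac d2\log\Big(1+\frac nm\Big)+O(\log\log n).
$$

(b) *If the decoder alone is given $\theta$ in place of $Y$, then redundancy $\frac d2\log L+O(\log\log n)$ is achievable on all of $\Theta$ with error probability at most $p_e$, for every $0<p_e\le1/n$.*

The following lower bound holds at every finite length. Let $\bar R^\circ$ be the UComp redundancy of the family $\{\nu_\phi\}$. For $r=1$, this is the family of first-order Markov sources on $k-1$ letters.

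**Proposition 3.** *For all $n,m\ge1$ and all $p_e\in[0,1]$,*

$$
\bar R_{\rm DUCompM}(\infty,1)\ge\bar R^\circ-1-4p_e\lceil(n+r)\log k\rceil .
$$

Our main result gives matching upper and lower bounds.

**Theorem 4.** *The following hold uniformly over $m\ge1$ and $0<p_e\le1/n$.*

(a) *If $C_0\le T\le m/(C_0L)$, then*

$$
\bar R_{\rm DUCompM}(T,1)=R_{\rm reg}+O(\log\log n).
$$

(b) *If $C_0(1+m/L)\le T\le\infty$, then*

$$
\bar R_{\rm DUCompM}(T,1)=\max\{R_{\rm reg},R_{\rm trap}\}+O(\log\log n).
$$

Finally, we consider several mirrors.

**Theorem 5.** *Let $m\ge n$ and $n^{-b}\le p_e\le1/n$, with $b$ fixed. Uniformly over $J\ge1$,*

$$
\big(1-e(J+1)p_e\big)\frac{d_0}2\log n-O(\log\log n)\le\bar R_{\rm DUCompM}(\infty,J)\le\frac{d_0}2\log n+O(\log\log n).
$$

*If $J\ge2S/p_e$, then $\bar R_{\rm DUCompM}(\infty,J)=O(\log\log n)$.*

## V. Discussion on the Results

For $m\ge n$ and $n^{-b}\le p_e\le1/n$, Theorem 4(b) reads

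$$
\bar R_{\rm DUCompM}(\infty,1)=\Big(1-\frac2{k^r}\Big)\frac d2\log n+O(\log\log n). \tag{3}
$$

Hence (1) fails on $\Theta$ for every $(k,r)\ne(2,1)$. For first-order sources on 256 letters, $d=65280$ and $d_0=64770$, so the memory removes less than $0.8\%$ of the leading term. The constants in Theorem 4 are large for such an alphabet, but Proposition 3 has no hidden constants. For $r=1$ and $p_e\le1/n$, it says that the memory is worth at most the deletion of one letter from the alphabet, plus about $4\log k+1$ bits.

For any $m\le n^b$, the quantities $G$ and $K$ differ by a factor $O(\log n)$. The redundancy on $\Theta$ is then

$$
\frac{d_0}2\log n+\frac{d-d_0}2\log K+O(\log\log n).
$$

The cost per parameter predicted by (1) is thus correct for exactly $2(k-1)$ parameters. The others cost as much as they would without memory.

The loss cannot be blamed on poor training data alone. Take $m=n$, $p_e=1/n$ and $T=C_0(1+n/\ln n)$. On $\Theta_T$, shared memory gives redundancy $O(\log\log n)$ with no errors, by Proposition 2(a). Decoder-only memory gives (3), by Theorem 4(b). The penalty for not communicating is therefore $\frac{d_0}2\log n+O(\log\log n)$. Theorem 5 gives a similar separation on $\Theta$ when $d_0>0$. A shared memory of $\log n$ sequences removes the leading term, whereas a decoder-only memory needs on the order of $1/p_e\ge n$ sequences.

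In [2], the limit $m\to\infty$ is identified with the decoder knowing $\theta$. These are different problems on $\Theta$. Equation (3) holds for arbitrarily large $m$, while Proposition 2(b) gives $O(\log\log n)$ for the same $p_e$.

Lastly, suppose that the entire codebook must be prefix-free. All our lower bounds still apply. In the code of Sec. VI-B, only the residue mode uses the memory for parsing, and a length field of $\log n+O(1)$ bits removes this dependence. This adds $\log n$ to $R_{\rm reg}$ in the upper bounds and leaves $R_{\rm trap}$ unchanged. Since $d_0\ge2$ for $(k,r)\ne(2,1)$, equation (3) holds for prefix-free codebooks in all those cases.

## VI. Technical Analysis

### A. Auxiliary Lemmas

The first lemma is the known edge connectivity of the de Bruijn graph (cf. [12]). We include a short proof.

**Lemma 1.** *At least $k-1$ edges leave every cut $U$.*

*Proof.* For $w\in\mathcal A^{r-1}$, let $i_w$ count the states of $U$ that end with $w$, and let $j_w$ count those that begin with $w$. The number of edges leaving $U$ is $\sum_wi_w(k-j_w)$, and $\sum_w i_w=\sum_w j_w$.

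If $i_w>j_w$ for some $w$, that term is at least $(j_w+1)(k-j_w)\ge k$. Otherwise $i_w=j_w$ for all $w$. Some term is positive by strong connectivity, and a positive integer of the form $j(k-j)$ is at least $k-1$. ∎

The next lemma shows that a chain either visits every state regularly or has a cut that it seldom crosses.

**Lemma 2.** *Let $\theta\in\Theta$ and $\tau=\tau(\theta)$. Consider a walk $s_0,\dots,s_t$ with any initial distribution.*

(i) *With probability at least $1-4e^{-t/(216\tau_s)}$, the number of $i<t$ with $s_i=s$ lies in $[\pi_st/8,\ 12\pi_st]$.*

(ii) *There is a cut, depending only on $\theta$, such that for every $v\ge1$ the probability of more than $C(t/\tau+v)$ crossings is at most $e^{-v}$.*

(iii) *There is a cut whose outgoing edges each have transition probability at most $(S/\tau)^{1/S}$.*

*Proof.* We use the standard moment argument of Kac and Khas'minskii. Let $W$ count the uses of a given set of edges in a block of fixed length. Suppose that $\mathbf EW\le w$ from every initial state, where $w\ge1$. Write $\binom Wj$ as a sum over increasing $j$-tuples of times. Repeated use of the Markov property gives $\mathbf E\binom Wj\le w^j$. Consequently,

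$$
\mathbf EW^2\le3w^2,\qquad \mathbf Ee^{W/(4w)}\le\mathbf E\Big(1+\frac1{2w}\Big)^W\le2. \tag{4}
$$

Let $h(u)$ be the expected time to reach $s$ from $u$, with $h(s)=0$. Since the mean return time to $s$ is $1/\pi_s$,

$$
\mathbf E[h(s_{i+1})-h(s_i)\mid s_i]=\frac{\mathbf 1\{s_i=s\}}{\pi_s}-1. \tag{5}
$$

(i) Let $W$ count the steps taken from $s$ in a block of length $2\tau_s$. Summing (5) gives $w/3\le\mathbf EW\le w$ from every initial state, where $w=3\pi_s\tau_s$. Starting at $s$ shows that $w\ge1$. By (4) and $e^{-z}\le1-z+z^2/2$,

$$
\mathbf Ee^{-W/(9w)}\le1-\tfrac1{27}+\tfrac1{54}\le e^{-1/54}.
$$

Apply this to $\lfloor t/(2\tau_s)\rfloor$ consecutive blocks. By Markov's inequality, the lower tail has probability at most $2e^{-t/(216\tau_s)}$. Likewise, applying (4) to $\lceil t/(2\tau_s)\rceil$ blocks bounds the upper tail by $2^{1+t/(2\tau_s)}e^{-t/\tau_s}\le2e^{-t/(2\tau_s)}$.

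(ii) Choose $s$ with $\tau_s=\tau$. The values of $h$ range from $0$ to at least $\tau/2$, so two consecutive values differ by at least $\tau/(2S)$. Let $U$ be the set of states below this gap. By (5) and $h(s)=0$,

$$
\mathbf E\big(h(s_{i+1})-h(s_i)\big)^2=\mathbf E\big[h(s_{i+1})^2-h(s_i)^2+2h(s_i)\big].
$$

The sum over a block of length $2\tau$ is at most $5\tau^2$. Each crossing of $U$ contributes at least $\tau^2/(4S^2)$. Thus (4) applies to the number of crossings, with $w=20S^2$. Markov's inequality over $\lceil t/(2\tau)\rceil$ blocks gives the claim.

(iii) Let $\delta$ be the minimum over cuts of the largest probability of an outgoing edge. The edges of probability at least $\delta$ form a strongly connected graph. From any state, any target is therefore reached within $S-1$ steps with probability at least $\delta^S$. Hence $\tau\le S\delta^{-S}$. ∎

Let $N_{sa}$ count the uses of the edge $(s,a)$ in $X$. Put $N_s=\sum_aN_{sa}$ and $\hat\theta_{sa}=N_{sa}/N_s$. Let $M_s$ count the steps taken from $s$ in the memory, and let $\check\theta_s$ be the empirical distribution of the symbols in the first $\min\{M_s,n\}$ of these steps. An empty sample is assigned the uniform distribution.

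**Lemma 3.** *For every $\theta\in\Theta$ and $v\ge\ln n$, with probability at least $1-e^{-v}/2$, all pairs $(s,a)$ satisfy*

$$
\Big|\sqrt{\hat\theta_{sa}}-\sqrt{\theta_{sa}}\Big|^2\le\frac{Cv}{N_s+1},\qquad
\Big|\sqrt{\check\theta_{sa}}-\sqrt{\theta_{sa}}\Big|^2\le\frac{Cv}{\min\{M_s,n\}+1}.
$$

*Proof.* As in [13], generate $X$ by giving each state $s$ a list of i.i.d. symbols with law $\theta_s$, and reading the next symbol at each visit. Generate all the memory sequences, one after another, from a second collection of lists.

The binary divergence between $q$ and $p$, in nats, is at least $(\sqrt q-\sqrt p)^2$. By the Chernoff bound, the frequency $q$ of $a$ among the first $j$ entries of a list satisfies $(\sqrt q-\sqrt{\theta_{sa}})^2\le Cv/j$, except with probability $2e^{-Cv}$. Take a union bound over the lists, the symbols and $1\le j\le n$. For an empty sample the claim is trivial. ∎

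### B. A Code with Two Modes, and the Proof of Proposition 2

For each state $s$, let $a_s$ maximize $\hat\theta_{sa}$. Let $q_s$ be the least power of two that is at least $4k^2\sqrt{N_s+1}$. For the $d$ pairs $(s,a)$ with $a\ne a_s$, define the *indices* $z_{sa}$ and the quantized probabilities $\tilde\theta_{sa}$ by

$$
z_{sa}=\Big\lceil q_s\sqrt{\hat\theta_{sa}}\Big\rceil\le C\sqrt{N_{sa}+1},\qquad \tilde\theta_{sa}=(z_{sa}/q_s)^2 .
$$

Give $a_s$ the remaining probability. For $a\ne a_s$ we have $0\le\tilde\theta_{sa}-\hat\theta_{sa}\le2\tilde\theta_{sa}^{1/2}/q_s$. The probability of $a_s$ therefore falls by at most $2k/q_s$, and it stays at least $1/(2k)$.

The $\chi^2$-divergence of $\hat\theta_s$ from $\tilde\theta_s$ is thus at most $C/q_s^2$, and so is the Kullback–Leibler divergence. Since $\hat\theta$ maximizes the likelihood of the transitions, the Shannon codeword of $x$ under $\tilde\theta$, with a uniform initial state, has length at most $-\log\mu_\theta(x)+C$ for every $\theta$.

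A codeword consists of a mode bit, a fixed-length description of all the pairs $(q_s,a_s)$ in $O(\log\log n)$ bits, a description of the indices, and this Shannon codeword.

In the *direct mode*, each index is written in binary, preceded by its number of digits in a fixed-length field. Decoding is always correct, and

$$
l(x)+\log\mu_\theta(x)\le\frac12\sum_s\sum_{a\ne a_s}\log(N_{sa}+1)+O(\log\log n). \tag{6}
$$

In the *residue mode*, each index is sent modulo $2Q+1$, where $Q=\lceil C_1\sqrt K\rceil$. Hence

$$
l(x)+\log\mu_\theta(x)\le R_{\rm reg}+O(\log\log n). \tag{7}
$$

The decoder chooses the integer with the received residue that is nearest to $\check z_{sa}=\lceil q_s\check\theta_{sa}^{1/2}\rceil$. It rejects the word if the resulting indices do not define a transition law. For each memory, the words accepted in the two modes form a prefix-free set.

Say that the memory *covers* $X$ if $N_s\le96(1+n/m)M_s$ for all $s$. Suppose that it does, and that the event of Lemma 3 holds with $v=L$. Then $|z_{sa}-\check z_{sa}|\le C\sqrt{(1+n/m)L}$. We also always have $|z_{sa}-\check z_{sa}|\le q_s\le C\sqrt n$. For a large enough constant $C_1$, it follows that

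$$
\mathbf P_\theta\{Y\text{ covers }X\text{ and the residue mode would fail}\}\le p_e/2. \tag{8}
$$

We have two bounds on the probability of not covering:

$$
\mathbf P_\theta\{Y\text{ does not cover }X\}\le8S\,e^{-m/(216\tau(\theta))}, \tag{9}
$$

$$
\mathbf P_\theta\{Y\text{ does not cover }X\}\le\frac S{J+1}\quad\text{if }m\ge n. \tag{10}
$$

For (9), apply Lemma 2(i) to one memory sequence and to an extension of $X$ to length $n+m$. For (10), truncate the memory sequences to length $n$. If $N_s>M_s$, then $N_s$ is the strict maximum of $J+1$ i.i.d. counts, which has probability at most $1/(J+1)$.

*Proof of Proposition 2.* For (a), construct the code with $L=\ln n$. The encoder knows $Y$, so it can use the residue mode when that mode succeeds and the direct mode otherwise. By (8)–(10), the direct mode is used with probability $O(1/\log n)$, and by (6) its excess length is $O(\log n)$. Now (7) gives the claim.

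For (b), always use the residue mode, with $\check\theta=\theta$ and $Q=\lceil C_1\sqrt L\rceil$. Lemma 3 bounds the error probability by $p_e/2$. ∎

### C. Proof of Proposition 3

Let $\mathbf 0$ denote the walk that stays at the trap. Let $D_0$ be the set $D(y)$ for the memory whose sequences all equal $\mathbf 0$.

**Lemma 4.** *If a code has error probability at most $p_e$ on $\Theta$, then for every positive inner law $\phi$ and every $0<u<1$,*

$$
u^J(1-u)\,\nu_\phi\{X\notin D_0\}\le p_e .
$$

*Moreover, its redundancy under $\nu_\phi$ is at most the supremum of its redundancy over $\Theta$.*

*Proof.* Give every entrance probability $\alpha$ and every exit probability $\kappa\alpha$. Give the inner edges out of each state the remaining probability, in proportion to $\phi$. Let $\sigma$ be the stationary mass, under $\phi$, of the states that have an entrance. Choose $\kappa$ so that $u(k-1)\kappa=(1-u)\sigma$.

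As $\alpha\to0$, every limit point of $\pi$ is stationary for the limiting chain. It is therefore a mixture of the point mass at $o$ and the stationary distribution of $\phi$. Balance of the flows into and out of $o$ forces the weight of $o$ to be $u$. Thus, at every fixed length,

$$
\mu_\theta\to u\,\delta_{\mathbf 0}+(1-u)\nu_\phi .
$$

Error probability and redundancy are continuous in these laws. This gives the first claim, and letting $u\to0$ gives the second. ∎

Take $J=1$ and $u=1/2$, so that $\nu_\phi\{X\notin D_0\}\le4p_e$. Build a zero-error prefix code as follows. Send a flag, followed by $f(x)$ if $x\in D_0$, and by $x$ itself in $\lceil(n+r)\log k\rceil$ bits otherwise. Under every $\nu_\phi$, its mean length exceeds that of $f$ by at most $1+4p_e\lceil(n+r)\log k\rceil$. Proposition 3 follows from the second claim of Lemma 4. ∎

### D. Proof of Theorem 4

*1) Upper bounds.* If $\tau(\theta)\le m/(C_0L)$, then (8) and (9) show that the residue mode fails with probability at most $p_e$. Together with (7), this proves the upper bound in (a).

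For (b), we give a code that works on all of $\Theta$. If $K=n$, the direct mode suffices by (6). Assume $K<n$. Then $L<n$. Since $1/\omega\le1+n/m$, we also have $G\ge\max\{1,L/\omega\}$.

Put $V=C_2G\ln n$, where $C_2$ is a large constant. The encoder uses the direct mode if $x$ crosses some cut at most $V$ times. Otherwise it uses the residue mode.

To bound the length, suppose that $x$ crosses $U$ at most $V$ times. Call an index *small* if $N_{sa}\le V$. Let $\ell_s$ be the number of edges out of $s$ that cross $U$. If $(s,a_s)$ is one of them, all $k-1$ indices of $s$ are small. If it is not, at least $\ell_s$ are small.

By Lemma 1, the states in $U$ therefore have at least $k-1$ small indices in total. The same holds for the complement of $U$. So (6) is at most

$$
\frac{d_0}2\log(n+1)+(k-1)\log(V+1)+O(\log\log n)=R_{\rm trap}+O(\log\log n).
$$

The residue mode is bounded by (7).

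It remains to bound the error probability when $\tau(\theta)>m/(C_0L)$. We show that the residue mode is then used with probability at most $p_e$.

First let $m\le n^{4S}$. By Lemma 2(ii), with probability at least $1-p_e$ some cut is crossed at most $C(n/\tau(\theta)+L)\le CK$ times. In this range $(1+n/m)\omega\le C\ln n$, so $K\le CG\ln n$. The number of crossings is thus at most $V$ when $C_2$ is large.

Now let $m>n^{4S}$, and take the cut of Lemma 2(iii). Given the past, each step leaves this cut with probability at most $\xi=k(SC_0n/m)^{1/S}$. For large $n$ we have $n\xi\le m^{-1/(2S)}$. The probability of leaving the cut at least $j$ times is at most $(n\xi)^j$. This is at most $p_e$ for

$$
j=\lceil2SL/\ln m\rceil\le(2S+1)G,
$$

where we used $\omega\le\ln m$. A walk that leaves the cut fewer than $j$ times crosses it fewer than $2j\le V$ times. This completes the upper bounds.

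*2) A converse lemma.* The following is a form of Rissanen's argument [14] that needs only one suitable value of the memory.

**Lemma 5.** *Consider a code with error probability at most $p_e\le1/n$ on $\Theta_T$. Draw $\theta$ from a prior on $\Theta_T$, and let $X\sim\mu_\theta$. Suppose that there are parameter sets $B(x)$, each of prior mass at most $2^{-\Gamma}$ with $\Gamma\ge0$, and a fixed memory $y$, such that*

$$
\mathbf P\{\theta\notin B(X)\text{ or }X\notin D(y)\}\le\varepsilon .
$$

*Then the worst-case redundancy of the code is at least $(1-\varepsilon)\Gamma-O(1)$.*

*Proof.* Put $\Delta=l(X)+\log\mu_\theta(X)$, so that $\mathbf E\Delta$ is the redundancy averaged over the prior. By (2),

$$
\mathbf P\{\Delta\le\Gamma-t\}\le\varepsilon+\sum_{x\in D(y)}2^{-\Gamma}\,2^{\Gamma-t-l(x)}\le\varepsilon+2^{-t}.
$$

Integrating over $0\le t\le\Gamma$ gives $\mathbf E\Delta^+\ge(1-\varepsilon)\Gamma-\log e$.

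For the negative part, use the actual memory $Y$. Conditioning on $(\theta,Y)$ and applying (2) gives $\mathbf P\{X\in D(Y),\ \Delta<-t\}\le2^{-t}$. Correct decoding therefore contributes at most $\log e$ to $\mathbf E\Delta^-$.

On an error, $\Delta^-\le-\log\mu_\theta(X)$. This quantity exceeds $(n+r)\log k+t$ with probability at most $2^{-t}$. Errors therefore contribute at most $p_e(n+r)\log k+\log e=O(1)$. ∎

We obtain the sets $B(x)$ as follows. Consider a set of states that all satisfy $\pi_s\ge c$ and $\tau_s\le\tau_*$. By Lemmas 2(i) and 3, except with probability $4Se^{-n/(216\tau_*)}+1/n$, these states satisfy

$$
\Big|\sqrt{\hat\theta_{sa}}-\sqrt{\theta_{sa}}\Big|\le C\sqrt{\frac{\ln n}n}\quad\text{for all }a. \tag{11}
$$

We let $B(x)$ be the set of parameters that satisfy (11) at these states. We will always have $\Gamma=O(\log n)$, so $\varepsilon=O(1/\log n)$ costs only $O(1)$ in Lemma 5.

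*3) The lower bound $R_{\rm reg}$.* Let $\theta^0$ be the source with all entries $1/k$. Draw the $d$ entries $\theta_{sa}$ with $a\ne0$ independently and uniformly within distance $\eta=c_1\sqrt{K/n}$ of $1/k$. For $c_1\le1/(2k^2)$, all transition probabilities are at least $1/(2k)$. These sources have $\pi_s\ge c$ and belong to $\Theta_{C_0}$.

Let $t=\min\{n,m\}$, so that $tK/n\le2L$. For any two such sources, summing over walks of length $t$ one step at a time gives

$$
\sum_x\frac{\mu_\theta(x)^2}{\mu_{\theta'}(x)}\le C(1+C\eta^2)^t\le Ce^{L/2},
$$

provided that $c_1$ is small enough.

Now draw $X$ from $\mu_\theta$ and $Y$ from $\mu_{\theta^0}$. Changing the law of the shorter sequence turns this into a pair from one source, for which the error probability is at most $p_e$. By the Cauchy–Schwarz inequality, the mismatched pair has error probability at most $(Ce^{L/2}p_e)^{1/2}\le Cp_e^{1/4}$.

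This $Y$ is independent of $(\theta,X)$. Hence some fixed $y$ has $\mathbf P\{X\notin D(y)\}\le Cp_e^{1/4}$. The sets defined by (11) at all states have prior mass at most $(C\ln n/K)^{d/2}$. Lemma 5 gives the lower bound $R_{\rm reg}-O(\log\log n)$ in both (a) and (b).

*4) The lower bound $R_{\rm trap}$.* Draw $\phi$ uniformly among the inner laws whose entries are all at least $1/(2k)$. For each of the $2(k-1)$ entrances and exits $i$, draw an independent weight $\gamma_i$ uniformly from $[1,2]$.

For $0<\alpha\le\lambda\le1/(4k)$, define the source $\theta[\alpha,\lambda]$ as follows. Entrance $i$ has probability $\alpha\gamma_i$, and exit $i$ has probability $\lambda\gamma_i$. The remaining probability goes to the loop at $o$, and to the inner edges in proportion to $\phi$.

Every inner edge has probability at least $1/(4k)$. By strong connectivity, the stationary probabilities of the inner states are within constant factors of each other. Flow balance at $o$ then gives

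$$
\pi_s\ge c\quad(s\ne o),\qquad c\alpha/\lambda\le\pi_o\le C\alpha/\lambda .
$$

Any target can be reached along a path of bounded length made of inner edges and at most one other edge. That edge is an exit if the target is inner, and an entrance if the target is $o$. Hence

$$
\tau_s\le C/\lambda\quad(s\ne o),\qquad \tau_o\le C/\alpha .
$$

Put $\beta=\frac1{16k}\min\{1,L/m\}$. Under the hypothesis of (b), every $\theta[\alpha,\lambda]$ with $\alpha\ge\beta$ belongs to $\Theta_T$. In particular, so does $\theta'=\theta[\beta,\beta]$. Under $\theta'$, the memory equals $\mathbf 0$ with probability at least

$$
c(1-2k\beta)^m\ge ce^{-4k\beta m}\ge cp_e^{1/4}.
$$

The error constraint at $\theta'$ therefore forces

$$
\mu_{\theta'}\{X\notin D_0\}\le Cp_e^{3/4}. \tag{12}
$$

We transfer (12) to a second source, with the same $\phi$ and $\gamma$, under which $X$ reveals more about the parameters.

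*Case 1: $L/\omega\ge\sqrt{\ln n}$.* Let $\lambda=\frac1{16k}\min\{1,L/(n\omega)\}$ and $\theta=\theta[\lambda,\lambda]$. Then $n\lambda\ge cG\ge c\sqrt{\ln n}$, and

$$
1\le\frac\lambda\beta\le\frac m{n\omega}\le e^\omega .
$$

Let $Z$ count the steps of $X$ that use an entrance or an exit. Under $\theta$, it is stochastically dominated by a binomial variable with parameters $n$ and $2k\lambda$. Thus $Z\le4k\lambda n\le L/(4\omega)$, except with probability $e^{-\lambda n}$.

All other edges are at least as likely under $\theta'$ as under $\theta$, and every initial state has probability at least $c$ under $\theta'$. For sequences with $Z\le L/(4\omega)$, we obtain

$$
\mu_{\theta'}(x)\ge ce^{-\omega Z}\mu_\theta(x)\ge cp_e^{1/4}\mu_\theta(x).
$$

By (12), $\mu_\theta\{X\notin D_0\}\le Cp_e^{1/2}+e^{-\lambda n}=O(1/\log n)$.

Condition (11) holds at all states, except with probability $Ce^{-c\lambda n}+1/n=O(1/\log n)$. It confines each coordinate of $\phi$ to an interval of length $C\sqrt{\ln n/n}$. It confines each $\gamma_i$ to an interval of length $C\sqrt{\ln n/(n\lambda)}$. The prior mass of $B(x)$ is therefore at most

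$$
C\Big(\frac{\ln n}n\Big)^{d_0/2}\Big(\frac{\ln n}G\Big)^{k-1}.
$$

Lemma 5 gives the lower bound $R_{\rm trap}-O(\log\log n)$.

*Case 2: $L/\omega<\sqrt{\ln n}$.* Here $R_{\rm trap}=\frac{d_0}2\log n+O(\log\log n)$. Since $L\ge\ln n$, we have $\omega>\sqrt L$, and so

$$
n\beta\le\frac{nL}m=\frac L{e^\omega-1}=O(1/L).
$$

Let $\theta=\theta[\beta,1/(4k)]$. The walk visits $o$ with probability at most $\pi_o+2n\beta=O(1/L)$. Sequences that avoid $o$ satisfy $\mu_{\theta'}(x)\ge c\mu_\theta(x)$, because the two sources have the same transitions out of inner states. By (12), $\mu_\theta\{X\notin D_0\}=O(1/\log n)$.

Condition (11) holds at the inner states, except with probability $O(1/n)$. It gives sets of prior mass at most $C(\ln n/n)^{d_0/2}$. Lemma 5 completes the proof. ∎

### E. Proof of Theorem 5

The upper bound for general $J$ follows from Theorem 4(b), by ignoring all but one memory sequence. If $J\ge2S/p_e$, always use the residue mode. By (8) and (10), its error probability is at most $p_e$. Since $K\le2b\ln n$, its redundancy is $O(\log\log n)$ by (7).

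For the lower bound, apply Lemma 4 with $u=J/(J+1)$. For every $\phi$, this gives

$$
\nu_\phi\{X\notin D_0\}\le e(J+1)p_e .
$$

Draw $\theta=\theta[\alpha,1/(4k)]$ as in Sec. VI-D. As $\alpha\to0$, the trap becomes transient and $\mu_\theta\to\nu_\phi$. By dominated convergence, we can fix $\alpha>0$ so that $\mathbf P\{X\notin D_0\}\le e(J+1)p_e+1/n$.

As in Case 2, condition (11) holds at the inner states except with probability $O(1/n)$, uniformly in $\alpha$. It gives sets of prior mass at most $C(\ln n/n)^{d_0/2}$. Lemma 5 yields the stated lower bound. Taking $\Gamma=0$ in the same lemma shows that the redundancy is never below $-O(1)$. ∎

## VII. Conclusion

We determined the average minimax redundancy of compression with decoder-only memory for stationary Markov sources of fixed order and alphabet. The result holds to within $O(\log\log n)$, for every memory length and every $0<p_e\le1/n$. Without a mixing assumption, one memorized sequence of any length removes at most a fraction $2/k^r$ of the leading term. The gain predicted in [2] returns, to the same accuracy, when the hitting times are below a constant multiple of $m/\log(1/p_e)$. The exact $\log\log n$ term, the behavior inside the two constant-factor threshold windows, and the range $p_e>1/n$ remain open.
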